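# How many saturated loads can memoryless primal load control tolerate? An exact threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Distributed Gradient Projection (DGP) algorithm of Brooks and Barooah lets flexible loads restore power balance at minimum disutility, provided that no load is at a capacity limit at the optimum. They asked whether a distributed primal algorithm can also reach optima on the boundary. We answer this question for time-invariant Lipschitz laws in which each load's only state is its consumption, and each load observes its neighbors and the power mismatch. The disutilities are smooth and convex, and are minimized at a nominal consumption strictly between the limits. A law that converges from every initial state, on all problems whose solutions have at most $s$ saturated loads, exists if and only if the *square* of the communication graph has no vertex cut of size at most $s$. In particular, all boundary optima can be handled if and only if the graph has diameter at most two. For laws that never disturb an existing balance, the same criterion holds with the graph in place of its square. The algorithm attaining the larger threshold exchanges gradients and distances to the limits, and deliberately creates a vanishing mismatch. With a filtered estimate of the mismatch, it converges almost surely under measurement noise.

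## I. Introduction

When a generator trips, flexible loads can help restore balance by changing their consumption. Each change inconveniences a consumer, so the total change should be allocated at minimum disutility. Loads have two sources of information for this task. They can talk to their neighbors in a communication graph, and they can infer the grid-wide mismatch from the local frequency [1], [2].

The DGP algorithm of Brooks and Barooah [1] uses both. It is a primal algorithm: a load updates its consumption directly and stores no multiplier. Its convergence is proved in [1] when all solutions are strictly feasible, and a two-load example there shows that it can fail otherwise. Since small or cheap loads are likely to be used to their limits, [1] asks whether any distributed primal algorithm is guaranteed to reach a solution on the boundary.

Several methods handle capacity limits by changing the form of the dynamics. Dual and primal-dual methods store real-valued auxiliary variables [2], [3]. Cherukuri and Cortés [4, Thm. 4.1] obtain convergence on every connected graph from a differential inclusion with an exact penalty, whose right-hand side is set-valued at the limits. Wu, Magnússon and Johansson [5] use a fixed barrier and converge to a neighborhood of the solution.

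It is also known that particular exchange rules can stall. On a four-node line with two saturated middle nodes, pairwise reallocation has a non-optimal fixed point [5, Example 2]. This example is the closest earlier result to our lower bound. It does not show that all laws must stall, or identify the graphs on which stalling can be avoided.

In this paper we settle both questions for the kind of dynamics analyzed in [1]: projected ordinary differential equations (o.d.e.s) in the consumptions, with a local, time-invariant, Lipschitz right-hand side. We assume that each nominal consumption lies strictly between its limits, as in the simulations of [1]. Let $\mathcal G$ be the communication graph, let $\mathcal G^2$ join loads at distance one or two, and let $\kappa$ denote the size of a smallest vertex cut. For convergence from every initial state, on all problems whose solutions have at most $s$ saturated loads, we prove the following.

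1. A suitable law exists exactly when $s<\kappa(\mathcal G^2)$. The lower bound holds even if neighbors disclose their entire disutility functions.
2. A suitable law that never disturbs an existing balance exists exactly when $s<\kappa(\mathcal G)$. Since $\kappa(\mathcal G^2)\ge2\kappa(\mathcal G)$, allowing loads to disturb the frequency at least doubles the threshold.
3. If only gradient values are exchanged, as in DGP, no law handles all boundary optima on any graph that is not complete.

The main work is the construction behind the first statement. A saturated load may see that two of its neighbors should trade, but it has no variable in which to tell them. We let it step away from its limit. This creates a mismatch that every load observes, and the mismatch then serves as a common barrier parameter. The ratio of the load's distance from its limit to the mismatch carries a price, even as both tend to zero.

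Some ingredients are borrowed. The lower bound splices locally indistinguishable problems, as in work on uncoupled dynamics [6] and silent stabilization [7]. A local alarm with a global effect is familiar from self-stabilization [8]. Laplacian flows of penalized gradients appear in [4], [5], and pairwise exchange is in the spirit of distributed Smith dynamics [9].

Section II defines the class of laws, and Section III describes the algorithms. Section IV states and proves the results. Section V gives examples, and Section VI concludes.

## II. Problem Formulation

There are $n\ge2$ loads. Load $i$ deviates from its nominal consumption by $x_i\in\Omega_i=[\underline x_i,\bar x_i]$, at disutility $f_i(x_i)$. After a step $\bar g$ in generation, the loads must solve

$$
\min_{x\in\Omega}\ f(x):=\sum_i f_i(x_i)\quad\text{s.t.}\quad u:=\bar g-\mathbf 1^Tx=0, \tag{1}
$$

where $\Omega=\prod_i\Omega_i$. The solution set is $X^*$. Load $i$ is *saturated* at $x$ if $x_i\in\{\underline x_i,\bar x_i\}$.

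The undirected communication graph $\mathcal G$ has node set $\mathcal V=\{1,\dots,n\}$ and Laplacian $L$. The neighbors of $i$ form the set $\mathcal N_i$, and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. A *vertex cut* of a connected graph $\mathcal H$ is a set of nodes whose removal leaves at least two components. We write $\kappa(\mathcal H)$ for the least size of a vertex cut, with **$\kappa(\mathcal H)=\infty$ if $\mathcal H$ is complete**.

A *primal law* assigns to each load $i$, as a function of the data $(f_j,\Omega_j)_{j\in\bar{\mathcal N}_i}$, a Lipschitz function $h_i$ of $(x_j)_{j\in\bar{\mathcal N}_i}$ and $u$. The assignment is otherwise arbitrary, and may be tailored to $i$ and $\mathcal G$. The loads evolve by

$$
\dot x=\Gamma_{\Omega,x}\big[h(x,u)\big]. \tag{2}
$$

Here $\Gamma_{\Omega,x}$ sets the $i$th component to zero if $x_i$ is at a limit and that component points out of $\Omega_i$. From each point of $\Omega$, (2) has a unique absolutely continuous solution [10, Thm. 2.5].

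We also consider two subclasses.

- A law is *balance-preserving* if $\mathbf 1^T\Gamma_{\Omega,x}[h]=0$ whenever $u=0$.
- A law is *gradient-only* if $h_i$ depends on the neighbors' data and states only through the numbers $\nabla f_j(x_j)$.

The o.d.e. of the DGP algorithm is a gradient-only primal law.

## III. The Relay and Exchange Algorithms

Write $z_+=\max\{z,0\}$. Let $\ell_i$ be a Lipschitz constant of $\nabla f_i$, and set

$$
\rho_i=\min\{1/n,\ \bar x_i,\ -\underline x_i\},\qquad c=\frac1{16n}.
$$

Under the assumptions of Section IV, $\ell_i<\infty$ and $\rho_i>0$. Load $i$ sends these two constants to its neighbors once. Afterwards it sends

$$
\tau_i=\tanh\big(\nabla f_i(x_i)\big),\qquad a_i=\bar x_i-x_i,\qquad b_i=x_i-\underline x_i .
$$

Optimality depends only on the order of the gradients, so the hyperbolic tangent loses nothing. It removes the need for a global bound on the gradients.

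***Relay Algorithm:***

1. Set $\mu=\min\{1,|u|\}$. Compute the *prices*

$$
p_i=\begin{cases}
\max\{\tau_i,\ 1-a_i/(\rho_i\mu)\}, & a_i<\rho_i\mu,\\
\min\{\tau_i,\ b_i/(\rho_i\mu)-1\}, & b_i<\rho_i\mu,\\
\tau_i, & \text{otherwise},
\end{cases} \tag{3}
$$

   and put $w_i=\mu p_i$. The first case forces $x_i>0$ and the second forces $x_i<0$, so they do not overlap.

2. Compute the restoring term $r_i=\mu\,(P_{\Omega_i}[x_i+u]-x_i)$, where $P_{\Omega_i}$ is the projection onto $\Omega_i$.

3. For $j,k\in\bar{\mathcal N}_i$, compute

$$
e_{jk}=\min\Big\{\frac{(\tau_j-\tau_k)_+}{2+\ell_j+\ell_k},\ b_j,\ a_k\Big\}. \tag{4}
$$

   Set $e_i=\max_{j,k\in\bar{\mathcal N}_i}e_{jk}$, and define the *alarm* $v_i=(c\,e_i^2-\mu)_+$.

4. Move with velocity

$$
h_i=-(Lw)_i+r_i-v_ix_i . \tag{5}
$$

The first term of (5) equalizes prices without changing total consumption. The second reduces the mismatch. The third moves a load toward its nominal consumption when it sees a profitable trade and the mismatch is too small to carry it out.

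***Exchange Algorithm:*** Put $q_{ij}=(e_{ij}-\mu)_+$ and replace (5) by

$$
h_i=-(Lw)_i+r_i+\sum_{j\in\mathcal N_i}(q_{ji}-q_{ij}). \tag{6}
$$

### A. Estimation of the mismatch

In [1], load $i$ has at step $k$ only an estimate $\hat u_i[k]=u[k]+\epsilon_i[k]$, obtained from the frequency. Our laws are nonlinear in $u$, so we append a first-order filter to the estimator, as is usual in two-time-scale stochastic approximation [11]. For $k\ge1$, let

$$
\begin{aligned}
y_i[k]&=(1-\eta_k)\,y_i[k-1]+\eta_k\,\hat u_i[k],\\
x_i[k+1]&=P_{\Omega_i}\big[x_i[k]+\gamma_k\,h_i(x[k],y_i[k])\big],
\end{aligned} \tag{7}
$$

where $\gamma_k=k^{-\nu}$, $\eta_k=k^{-2\nu/3}$ and $3/4<\nu\le1$. Load $i$ uses its own $y_i[k]$ in place of $u$ throughout $h_i$. The exponent $\nu=0.8$ used in [1] is admissible.

## IV. Convergence Analysis and Lower Bound

Assumptions 1 and 2 are in force throughout. Assumption 3 is needed only for (7).

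**Assumption 1 (Disutilities).** Each $f_i$ is convex and differentiable, has a Lipschitz gradient, and has a minimum, not necessarily unique, at $0$.

**Assumption 2 (Geometry).** The graph $\mathcal G$ is connected, each $\Omega_i$ is compact with $\underline x_i<0<\bar x_i$, and (1) is feasible.

**Assumption 3 (Noise).** The errors $\epsilon[k]$ form a martingale-difference sequence with $\sup_k\mathbb E\|\epsilon[k]\|^2<\infty$.

Let $\mathcal P_s$ be the class of problems (1) in which every solution has at most $s$ saturated loads. Thus $\mathcal P_0$ is the strictly feasible case of [1], and $\mathcal P_n$ contains all problems. A law *solves* $\mathcal P_s$ if $\operatorname{dist}(x(t),X^*)\to0$ for every problem in $\mathcal P_s$ and every $x(0)\in\Omega$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $s\ge0$ be an integer.*

*(a) Some primal law solves $\mathcal P_s$ if and only if $s<\kappa(\mathcal G^2)$. In that case the relay algorithm does.*

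*(b) Some balance-preserving primal law solves $\mathcal P_s$ if and only if $s<\kappa(\mathcal G)$. In that case the exchange algorithm does.*

*(c) If $\mathcal G$ is not complete and $s$ exceeds its minimum degree, no gradient-only primal law solves $\mathcal P_s$.*

*In particular, some primal law solves all problems if and only if $\mathcal G$ has diameter at most two.*

The proof rests on three lemmas, proved in Section IV-A. The first shows that, beyond the threshold, a law cannot even make all solutions locally attractive.

**Lemma 1.** *Consider a primal law that has, for each problem in $\mathcal P_s$, at least one trajectory converging to $X^*$. Suppose that one of the following holds:*

*(a) $s\ge\kappa(\mathcal G^2)$;*

*(b) the law is balance-preserving and $s\ge\kappa(\mathcal G)$;*

*(c) the law is gradient-only, $\mathcal G$ is not complete, and $s$ exceeds its minimum degree.*

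*Then for every $K>1$ there is a problem in $\mathcal P_s$, with strictly convex quadratic disutilities, for which (2) has a line segment of equilibria. One end of the segment is the solution. The other end has more than $K$ times the minimum disutility.*

Call $(i,j)$ an *improving pair* at $x$ if $\nabla f_i(x_i)>\nabla f_j(x_j)$, $x_i>\underline x_i$ and $x_j<\bar x_j$. This is equivalent to $e_{ij}>0$. For a connected graph $\mathcal H$ on $\mathcal V$, define

$$
Z(\mathcal H)=\{x\in\Omega:\ u=0,\ \text{and no improving pair is adjacent in }\mathcal H\}.
$$

**Lemma 2.** *For a problem in $\mathcal P_s$ with $s<\kappa(\mathcal H)$, we have $Z(\mathcal H)=X^*$. In particular, this holds for every problem when $\mathcal H$ is complete.*

The third lemma is the key technical result. Put $\sigma=(p^TLp)^{1/2}$ and $J=\mu\sigma^2$, and let $D^+$ denote the upper right derivative in time.

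**Lemma 3.** *Both algorithms are primal laws on which $\Gamma$ never acts, and the exchange algorithm is balance-preserving. For each algorithm there are Lipschitz functions $V$ and $\Psi\ge0$ on $\Omega$ such that, along every trajectory,*

$$
D^+V\le-\tfrac12(J+\Psi). \tag{8}
$$

*The zero set of $\Psi$ is $Z(\mathcal G^2)$ for the relay algorithm and $Z(\mathcal G)$ for the exchange algorithm.*

**Proof of Theorem 1:** Lemma 1 gives part (c) and the necessity in (a) and (b). For sufficiency, $V$ is bounded, so (8) gives $\int_0^\infty\Psi(x(t))\,dt<\infty$. The integrand is nonnegative and Lipschitz in $t$, so it tends to zero. By compactness, $x(t)$ approaches the zero set of $\Psi$, which is $X^*$ by Lemma 2. Finally, $\mathcal G^2$ is complete exactly when $\mathcal G$ has diameter at most two, and otherwise $\kappa(\mathcal G^2)\le n-2$. ∎

The next theorem shows that convergence below the threshold is robust. It also shows that the lower bound depends on the requirement that *every* initial state be allowed.

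**Theorem 2.** *Let Assumptions 1 and 2 hold. In (a) and (b), consider a problem in $\mathcal P_s$, with either the relay algorithm and $s<\kappa(\mathcal G^2)$, or the exchange algorithm and $s<\kappa(\mathcal G)$.*

*(a) Under Assumption 3, the iterates (7) satisfy $\operatorname{dist}(x[k],X^*)\to0$ almost surely, from every initial state.*

*(b) If the optimal value of (1) exceeds $f(0)$, then $X^*$ is globally asymptotically stable for (2).*

*(c) On every connected graph and for every problem, the trajectory of (2) approaches $X^*$ under the relay algorithm if $x(0)=0$, and under the exchange algorithm if $u(0)\neq0$.*

**Comment on the initial state:** Part (c) relies on exact knowledge of $u$ and on fixed problem data. The bad initial states of Lemma 1 are not artificial. Each is the solution of another problem with the same limits and the same $\bar g$. Loads resting at an optimum therefore find themselves in such a state when some consumers' disutilities change.

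### A. Proofs

**Proof of Lemma 1:** First, the limit $x^*$ of a convergent trajectory is an equilibrium. Otherwise, for some $i$, either $h_i>0$ at $x^*$ and $x_i^*<\bar x_i$, or $h_i<0$ at $x^*$ and $x_i^*>\underline x_i$. By continuity, $\dot x_i$ would eventually have a fixed sign and be bounded away from zero, which is impossible. Hence, *if a problem in $\mathcal P_s$ has a unique solution, that solution is an equilibrium.*

Partition $\mathcal V$ into nonempty sets $A,S,B$ with $|S|\le s$, as follows.

- In case (a), no edge of $\mathcal G^2$ joins $A$ to $B$.
- In case (b), no edge of $\mathcal G$ joins $A$ to $B$.
- In case (c), $B=\{j\}$ for a node $j$ of minimum degree, and $S=\mathcal N_j$. Then $|S|+1\le s$.

For $\alpha,\beta\ge n$, let $I(\alpha,\beta)$ be the problem with $\Omega_i=[-1,1]$, with $\bar g=|S|+(|A|+|B|)/n$, and with

$$
f(x)=\frac\alpha2\sum_{i\in A}x_i^2+\frac12\sum_{i\in S}x_i^2+\frac\beta2\sum_{i\in B}x_i^2 .
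$$

For $\theta>0$, let $x^\theta$ equal $\xi$ on $A$, $1$ on $S$, and $\theta\xi$ on $B$, where

$$
(|A|+\theta|B|)\,\xi=(|A|+|B|)/n .
$$

These points are feasible and collinear. Both $\xi$ and $\theta\xi$ lie in $(0,1)$, and one of them is at least $1/n$. If $\theta=\alpha/\beta$, all loads in $A\cup B$ have the same gradient. This gradient is at least $1$, which is the gradient on $S$. So $x^{\alpha/\beta}$ is the unique solution of $I(\alpha,\beta)$, its saturated set is $S$, and $I(\alpha,\beta)\in\mathcal P_s$.

Fix $\alpha>n$ and $\theta\in[1,\alpha/n]$. We claim that $x^\theta$ is an equilibrium for $I(\alpha,n)$. It solves both $I(\alpha,\alpha/\theta)$ and $I(n\theta,n)$, so it is an equilibrium for both. The first of these differs from $I(\alpha,n)$ only on $B$, and the second only on $A$. Therefore, in $I(\alpha,n)$, load $i$ has zero velocity at $x^\theta$ whenever $\bar{\mathcal N}_i$ misses $A$ or misses $B$.

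In case (a) this covers every load, since any two nodes of $\bar{\mathcal N}_i$ are adjacent in $\mathcal G^2$.

In case (b) it covers $A\cup B$. The loads in $S$ are at their upper limits, so their velocities are nonpositive. The velocities sum to zero, so all of them vanish.

In case (c) it covers $j$. Now lower the upper limit of load $j$ in $I(\alpha,n)$ to $\theta\xi$. The gradients at $x^\theta$ on $A$, $B$ and $S$ satisfy $\alpha\xi\ge n\theta\xi\ge1$. Hence $x^\theta$ is the unique solution of the modified problem, with $|S|+1\le s$ saturated loads, and is an equilibrium for it. Under a gradient-only law, no load other than $j$ can detect the modification. Those loads therefore also have zero velocity in $I(\alpha,n)$.

This proves the claim. The segment runs from the solution $x^{\alpha/n}$ to $x^1$, and $f(x^1)\ge\alpha/(2n^2)$. The feasible point $\lim_{\theta\to\infty}x^\theta$ vanishes on $A$ and has disutility at most $(|S|+n)/2\le n$. Any $\alpha>2Kn^3$ completes the proof. □

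**Comment on finite memory:** Case (a) persists if each load also has a register, visible to its neighbors, with values in a fixed finite set. Assume that the updates remain local and time-invariant, and that every problem in $\mathcal P_s$ has a rest state whose consumptions are optimal. Among the rest states for $I(\alpha,\alpha)$, $\alpha=n,2n,\dots$, infinitely many have the same register values on $S$. Take two of them, with parameters $\beta$ and $\alpha\gg\beta$. Use the registers of the first on $B\cup S$ and those of the second on $A$. The result is a rest state for $I(\alpha,\beta)$ at $x^1$, and its disutility ratio is unbounded as $\alpha\to\infty$.

**Proof of Lemma 2:** A solution has no improving pair, so $X^*\subseteq Z(\mathcal H)$. Suppose $x\in Z(\mathcal H)\setminus X^*$. We construct a vertex cut of $\mathcal H$ whose loads are all saturated at one solution, which contradicts $s<\kappa(\mathcal H)$.

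The constraints of (1) are linear, so a Lagrange multiplier $\lambda$ exists. Let $X_i$ be the interval of minimizers of $f_i(\xi)-\lambda\xi$ over $\Omega_i$. Then $X^*$ consists of the points of $\prod_iX_i$ whose components sum to $\bar g$. Let $z_i$ be the point of $X_i$ nearest to $x_i$, so that $z\ne x$.

After reflecting all variables if necessary, assume $\mathbf 1^Tz\le\bar g$. Since $\sum_i\max X_i\ge\bar g$, there is a solution $x^*\ge z$. Let

$$
A=\{i:\ x_i>\max X_i\}.
$$

If $A$ were empty, we would have $z\ge x$ and $z\neq x$, and hence $\mathbf 1^Tz>\bar g$. So $A$ is nonempty. Each $i\in A$ has $\nabla f_i(x_i)>\lambda$ and $x_i>x_i^*\ge\underline x_i$. Since $x$ and $x^*$ have the same sum, some $j\notin A$ has $x_j<x_j^*$.

Let $S$ be the set of nodes outside $A$ that are adjacent to $A$ in $\mathcal H$, and take $k\in S$. Since no adjacent pair is improving, one of two cases holds.

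- $x_k=\bar x_k$. As $k\notin A$, we have $\bar x_k\in X_k$. Thus $x_k^*=z_k=\bar x_k$.
- $\nabla f_k(x_k)>\lambda$. Then $\max X_k\le x_k$, with equality because $k\notin A$. A minimizer at which the derivative is positive is the left endpoint. Thus $X_k=\{\underline x_k\}$ and $x_k^*=x_k=\underline x_k$.

In both cases $k$ is saturated at $x^*$ and $x_k=x_k^*$. In particular $j\notin S$, so $S$ separates $A$ from $j$. □

**Proof of Lemma 3:**

*Step 1: Regularity.* Since $\nabla f_i(0)=0$, we have $x_i\tau_i\ge0$. Hence (3) gives

$$
w_i=\begin{cases}\max\{\mu\tau_i,\ \mu-a_i/\rho_i\},& x_i\ge0,\\ \min\{\mu\tau_i,\ b_i/\rho_i-\mu\},& x_i\le0,\end{cases}
$$

and both expressions vanish at $x_i=0$. So $w_i$ is Lipschitz in $(x_i,u)$, including at $u=0$. It follows that (5) and (6) are bounded and Lipschitz on $\Omega\times\mathbb R$. We also have

$$
|p_i|\le1,\qquad p_i>0\Rightarrow x_i>0,\qquad p_i<0\Rightarrow x_i<0, \tag{9}
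$$

$$
b_i\ge\mu\ \Rightarrow\ p_i\ge\tau_i,\qquad a_i\ge\mu\ \Rightarrow\ p_i\le\tau_i . \tag{10}
$$

At $x_i=\bar x_i$ we have $w_i=\mu\ge w_j$ for all $j$, together with $r_i\le0$, $-v_ix_i\le0$ and $q_{ji}=0$. Thus $h_i\le0$ there. Symmetrically, $h_i\ge0$ at $\underline x_i$. So $\Gamma$ never acts, and trajectories are continuously differentiable. Under (6), $\mathbf 1^Th=\mathbf 1^Tr$, which vanishes when $u=0$.

*Step 2: Three estimates.* Let $R=\|r\|_1$. If $u\ge0$, then $r_i=\mu\min\{u,a_i\}$, and feasibility gives $\sum_ia_i\ge u$. The case $u\le0$ is symmetric. Hence $r_iu\ge0$ for all $i$, and

$$
\mu|u|\le R\le n\mu|u| . \tag{11}
$$

Next, (4) and (10) give

$$
e_{ij}>\mu\ \Rightarrow\ p_i-p_j\ge\tau_i-\tau_j\ge2e_{ij}. \tag{12}
$$

Since $\sigma^2$ is the sum of the squared price differences over the edges, prices at distance at most two differ by at most $2\sigma$. With $e=\max_ie_i$, we obtain

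$$
e\le\max\{\mu,\sigma\}. \tag{13}
$$

By (4), $e<1$, and $e$ is $1$-Lipschitz in $x$ for the norm $\|\cdot\|_\infty$.

Finally, regard $p_i$ as a function of $(x_i,\mu)$ and define

$$
F(x,\mu)=\sum_i\int_0^{x_i}p_i(\xi,\mu)\,d\xi .
$$

For each fixed $\mu\in[0,1]$, this function is continuously differentiable in $x$, with gradient $p$. For $\xi\ge0$, $p_i(\xi,\mu)$ is the larger of $\tau_i(\xi)$ and the ramp $(1-(\bar x_i-\xi)/(\rho_i\mu))_+$, which we take to be zero when $\mu=0$. The ramp is nondecreasing in $\mu$, and its integral over $[0,\bar x_i]$ is $\rho_i\mu/2$. The side $\xi\le0$ is symmetric. Since $\sum_i\rho_i\le1$,

$$
|F(x,\mu)-F(x,\mu')|\le\tfrac12|\mu-\mu'| .
$$

So $F$ is Lipschitz. Changing first $x$ and then $\mu$ along a trajectory gives

$$
D^+F\le p^T\dot x+\tfrac12|\dot u| . \tag{14}
$$

*Step 3: The exchange algorithm.* Here $|\dot u|=R$ and $D^+|u|=-R$. Let $Q=\sum_i\sum_{j\in\mathcal N_i}q_{ij}^2$. By (9) and (12), $p^T\dot x\le-J+R-2Q$. Set

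$$
V=F+2|u|,\qquad \Psi=R+Q .
$$

Then (14) gives $D^+V\le-J-R/2-2Q$, which implies (8). By (11), $\Psi=0$ exactly when $u=0$ and $e_{ij}=0$ for all adjacent $i,j$. This is the set $Z(\mathcal G)$.

*Step 4: Paying for the alarm.* For the relay algorithm, put instead $Q=\sum_iv_i|x_i|$, and again $\Psi=R+Q$. Now $|\dot u|\le R+Q$. Since $p_ix_i\ge0$, (14) gives

$$
D^+F\le-J+\tfrac32R+\tfrac12Q .
$$

The alarm may thus increase $F$, but it decreases $\|x\|_1$. The directional derivative of $\|\cdot\|_1$ is subadditive, so we may treat the terms of (5) separately.

The vector $-Lw$ is a sum of transfers along edges, each from a node $i$ to a node $j$ with $w_i>w_j$. By (9), either $x_i>0$ or $x_j<0$. One endpoint therefore moves toward zero at the full rate of the transfer, and the transfer does not increase $\|x\|_1$. The term $r$ contributes at most $R$, and the alarm contributes exactly $-Q$. Thus $W=F+\|x\|_1$ satisfies

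$$
D^+W\le-J+\tfrac52R-\tfrac12Q . \tag{15}
$$

*Step 5: The Lyapunov function.* Define

$$
\widetilde W=W+4(|u|-ce^2),\qquad V=\max\{W,\widetilde W\}. \tag{16}
$$

It suffices to prove the bound (8) for each of $W$ and $\widetilde W$ at the times when it attains the maximum.

Suppose $|u|\le ce^2$, so that $V=W$ and $\mu=|u|$. If $\mu>0$, then $\mu<e$, and (13) gives $e\le\sigma$. By (11),

$$
R\le n\mu^2\le nc\,\mu\sigma^2=J/16 .
$$

If $\mu=0$, this bound is trivial. Substituting it in (15) gives $D^+W\le-\frac12(J+R+Q)$.

Suppose $|u|\ge ce^2$, so that $V=\widetilde W$. Since $ce^2<1$, we have $\mu\ge ce^2$. All alarms are then off, so $Q=0$ and $D^+|u|=-R$. Moreover $\|\dot x\|_\infty\le(n-1)\mu\sigma+R$. By (13) and (11),

$$
e\mu\sigma\le\mu(\sigma^2+\mu^2)\le J+R .
$$

Hence $e\|\dot x\|_\infty\le n(J+R)$, and

$$
D^+(-4ce^2)\le8ce\|\dot x\|_\infty\le\tfrac12(J+R).
$$

Adding these estimates to (15) gives

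$$
D^+\widetilde W\le-J+\tfrac52R-4R+\tfrac12(J+R)=-\tfrac12J-R .
$$

This proves (8).

*Step 6: The zero set.* On $Z(\mathcal G^2)$ we have $u=0$ and $e=0$, so $\Psi=0$. Conversely, let $\Psi=0$. Then $u=0$ by (11), and so $e_mx_m=0$ for every load $m$.

Suppose an improving pair $(i,j)$ lies in some $\bar{\mathcal N}_m$. Then $e_m>0$, so $x_m=0$. Thus $\tau_m=0$ and $m$ is not saturated. Since $\tau_i>\tau_j$, either $\tau_i>0$ or $\tau_j<0$. In the first case $(i,m)$ is an improving pair of neighbors, so $e_ix_i>0$. In the second case $(m,j)$ is one, so $e_jx_j<0$. Both are contradictions, and hence $x\in Z(\mathcal G^2)$. □

**Proof of Theorem 2(a):** Below, $C$ denotes constants independent of $k$. Fix $i$ and let $\delta_i[k]=y_i[k]-u[k]$. For $k\geq2$,

$$
\delta_i[k]=(1-\eta_k)\big(\delta_i[k-1]+u[k-1]-u[k]\big)+\eta_k\epsilon_i[k].
$$

The first term is determined by the errors before step $k$, so it is uncorrelated with the second. Since $h$ is bounded, $|u[k]-u[k-1]|\le C\gamma_k$. Let $m_k=\mathbb E\,\delta_i[k]^2$. Convexity of the square and the identity $\gamma_k^2/\eta_k=\eta_k^2$ give

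$$
m_k\le(1-\eta_k)m_{k-1}+C\eta_k^2 .
$$

For large $k$, $\eta_{k-1}\le\eta_k(1+\eta_k/2)$. For such $k$ and any $M\ge2C$, the bound $m_{k-1}\le M\eta_{k-1}$ implies $m_k\le M\eta_k$. Thus $m_k=O(\eta_k)$, and

$$
\mathbb E\sum_k\gamma_k|\delta_i[k]|\le C\sum_kk^{-4\nu/3}<\infty . \tag{17}
$$

Run (2) from $x[k]$ for time $\gamma_k$. The endpoint lies in $\Omega$, $h$ is Lipschitz, and the projection is nonexpansive. So the endpoint is within $C(\gamma_k^2+\gamma_k\|\delta[k]\|)$ of $x[k+1]$. As $V$ and $\Psi$ are Lipschitz, (8) gives

$$
V(x[k+1])\le V(x[k])-\tfrac12\gamma_k\Psi(x[k])+C\big(\gamma_k^2+\gamma_k\|\delta[k]\|\big).
$$

By (17), $\sum_k\gamma_k\Psi(x[k])<\infty$ almost surely. Since $\sum_k\gamma_k=\infty$, it follows that $\liminf_k\Psi(x[k])=0$.

The value of $\Psi$ changes by at most $C\gamma_k$ at step $k$. For any $\zeta>0$, each sufficiently late passage of $\Psi$ from below $\zeta$ to above $2\zeta$ therefore contributes at least $\zeta^2/(2C)$ to the convergent sum. There are only finitely many such passages, so $\Psi(x[k])\to0$. Lemmas 2 and 3 finish the proof. □

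**Proof of Theorem 2(b):** Let $\varphi(x)=F(x,0)$. This is a separable convex function with partial derivatives $\tau_i$, and it has the same improving pairs as $f$. By Lemma 2 for the complete graph, its minimizers over the feasible set of (1) are exactly $X^*$.

On $X^*$, $V$ equals $\varphi$ for the exchange algorithm and $\varphi+\|x\|_1$ for the relay algorithm. Take $x\in X^*$. Since $f(x)>f(0)$, some $\tau_i$ is nonzero, say positive. Then $x\ge0$, because $x_j<0$ would make $(i,j)$ improving. The negative case is symmetric, so $\|x\|_1=|\bar g|$. Hence $V$ has a constant value $V^*$ on $X^*$.

Every trajectory approaches $X^*$, and $V$ decreases strictly outside $X^*$. So $V>V^*$ outside $X^*$. By compactness, each neighborhood of $X^*$ in $\Omega$ contains a set $\{V<V^*+\zeta\}$ with $\zeta>0$, and these sets are positively invariant. This proves stability. Attractivity is Theorem 1. □

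**Proof of Theorem 2(c):** Under the exchange algorithm, (11) gives

$$
\frac{d}{dt}|u|\ge-n\mu|u| . \tag{18}
$$

Now consider the relay algorithm with $x(0)=0$. If $\bar g=0$, this state is optimal and stationary. Otherwise, by symmetry, let $\bar g>0$. On the polytope $\{x\in\Omega:x\ge0,\ u\ge0\}$ we have $h_i\ge0$ where $x_i=0$, and $\dot u=Q-R\ge0$ where $u=0$. The Lipschitz vector field points inward or is tangent on every face, so the polytope is invariant. Thus (18) holds here too.

In both cases $u(0)\ne0$, while $u(t)\to0$ because $\Psi(x(t))\to0$. Hence (18) forces $\int_0^\infty\mu\,dt=\infty$. But (8) gives $\int_0^\infty\mu\sigma^2dt<\infty$. So $\sigma(t_k)\to0$ along some sequence $t_k\to\infty$.

Since $\mathcal G$ is connected, we may pass to a subsequence with $x(t_k)\to x^\infty$ and $p(t_k)\to\pi\mathbf 1$ for a scalar $\pi$. By (10) and $\mu\to0$, at $x^\infty$ we have $\tau_i\le\pi$ whenever $b_i>0$, and $\tau_j\ge\pi$ whenever $a_j>0$. So $x^\infty$ has no improving pair, and $x^\infty\in X^*$.

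The function $V$ is constant on the limit set of the trajectory. There it equals $\varphi$ for the exchange algorithm and $\varphi+|\bar g|$ for the relay algorithm. Every limit point is therefore feasible and has the same value of $\varphi$ as $x^\infty$, so it lies in $X^*$. □

## V. Examples

### A. Three and four loads in a line

Take the line $1$–$2$–$3$ with $\Omega_i=[-1,1]$, $\bar g=5/3$ and $f(x)=\frac12(\alpha x_1^2+x_2^2+3x_3^2)$, where $\alpha>3$. At $x=(1/3,1,1/3)$ the grid is balanced, but load 1 should pass consumption to load 3.

Each end load sees exactly what it would see at the optimum of another problem. Under any law that solves $\mathcal P_1$, both must therefore have zero velocity. Only load 2 can act, and it can only reduce its consumption. *Every such law must unbalance the grid at this state.* The relay algorithm does so through $v_2>0$. Once $\mu>0$, load 2 can display any price in $[\tau_2,1]$ while staying within $\mu/3$ of its limit.

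If a second saturated load is inserted in the middle, no load sees both ends. By Lemma 1, no primal law solves $\mathcal P_2$ on this four-load line.

### B. Effect of network structure

The table gives the largest $s$ for which $\mathcal P_s$ can be solved. The band graph, used in the simulations of [1], joins $i$ and $j$ when $0<|i-j|\le n_0$. Its square is the band graph of width $2n_0$.

| Graph | Balance-preserving laws | All primal laws |
|---|---|---|
| Line, $n\ge4$ | $0$ | $1$ |
| Band, $n\ge2n_0+2$ | $n_0-1$ | $2n_0-1$ |
| Star, $n\ge3$ | $0$ | no limit |
| Complete | no limit | no limit |

On the 1000-load line of [1], strict feasibility can thus be relaxed by exactly one saturated load.

In general, $\kappa(\mathcal G^2)\ge2\kappa(\mathcal G)$. Indeed, suppose that removing $S$ from $\mathcal G^2$ leaves two nonempty parts $A$ and $B$ with no edge between them. The outside neighbors of $A$ in $\mathcal G$, and those of $B$, form disjoint subsets of $S$. Each is a vertex cut of $\mathcal G$.

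## VI. Conclusion

For time-invariant Lipschitz primal laws that must converge from every initial state, the vertex connectivity of $\mathcal G^2$ determines how far the strict feasibility assumption of [1] can be relaxed. Once the number of saturated loads reaches $\kappa(\mathcal G)$, the loads must use the frequency to signal as well as to measure.

Our algorithms establish what is possible and are not tuned for speed. In the settings of Theorem 2(c), (18) shows that a nonzero initial mismatch decays no faster than order $1/t$. They also disclose distances to the limits, which DGP does not. For gradient-only laws we have proved an obstruction but not the exact threshold. Finally, the relay algorithm needs each nominal consumption to lie strictly between its limits. Whether $\kappa(\mathcal G^2)$ is attainable without that assumption remains open.
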